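# Any Two Points of an M-convex Set Are O(n log³ n) Exchanges Apart

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scaling algorithms for M-convex function minimization move by exchanges, each of which transfers some number of units from one coordinate to another. We ask how many exchanges are necessary. We prove that any two points of an M-convex set in $n$ variables are joined inside the set by $O(n\log^3 n)$ exchanges, whatever the size of the set. Consequently, $O(n\log^4 n)$ strictly improving exchanges lead from any point of a bounded M-convex set to a minimizer of any separable convex function on it. Both bounds are optimal up to the logarithmic factors.

## 1 Introduction

M-convex sets, the sets of integer points of integral base polyhedra [2], are the effective domains of the M-convex functions of discrete convex analysis [7]. They occur as the feasible regions of resource allocation problems [4], and their real counterparts as the cores of convex games [10]. This paper studies how quickly such a set can be crossed when only two coordinates may change at a time.

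Let $V$ be a set of $n\ge2$ elements, and let $\chi_v$ be the unit vector of $v\in V$. For $z\in\mathbf R^V$, we write $\mathrm{supp}^+(z)$, $\mathrm{supp}^-(z)$ and $\mathrm{supp}(z)$ for the sets of its positive, negative and nonzero coordinates, and we put $z(S)=\sum_{v\in S}z(v)$. A nonempty set $B\subseteq\mathbf Z^V$ is *M-convex* if

**(B-EXC)** $\forall x,y\in B$, $\forall u\in\mathrm{supp}^+(x-y)$, $\exists v\in\mathrm{supp}^-(x-y)$:
$$x-\chi_u+\chi_v\in B,\qquad y+\chi_u-\chi_v\in B.$$

A function $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with nonempty effective domain $\mathrm{dom}f$ is *M-convex* if, with the same quantifiers over $\mathrm{dom}f$,
$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).$$

An *exchange* replaces $z$ by $z+\lambda(\chi_u-\chi_v)$, where $u\ne v$ and the *length* $\lambda$ is any positive integer. A *walk* in $B$ is a sequence of points of $B$, each obtained from its predecessor by an exchange. It is *monotone* if no coordinate is both increased and decreased along it. A walk in $\mathrm{dom}f$ is a *descent walk* if every exchange strictly decreases $f$.

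Tamura's coordinatewise scaling algorithm [11] reaches a minimizer of an M-convex function by a descent walk with $O(n^2\log(L/n))$ exchanges, where $L$ is the $\ell_\infty$-diameter of the effective domain. Its step lengths are about $1/n$ of the remaining range of a coordinate. Is a quadratic number of exchanges forced by M-convexity, or does it only reflect that the destination is unknown?

Short steps are sometimes unavoidable. Split $V$ into two halves $U$ and $W$, and let $B$ consist of the vectors
$$\sum_{u\in U,\,v\in W}\lambda_{uv}(\chi_u-\chi_v),\qquad \lambda_{uv}\in\{0,1\}.$$
Every coordinate has range $n/2$, yet every exchange available at $0$ has length one.

Several bounds are known. For any M-convex set, settling the coordinates one after another joins two points by at most $n^2/4$ exchanges, and in the example above it can use that many. Walks along edges need $\binom n2$ steps on the permutohedron. For integer-valued M-convex functions, the long-step descent method of Oki and Shioura [9] makes $O(\tau n^2)$ exchanges, where $\tau$ is the steepest initial slope. Linear bounds hold in special cases, such as the bases of a matroid and the $n-1$ transfers of Hardy, Littlewood and Pólya [3] for majorization. General circuit walks [1] may change many coordinates at once, so their bounds do not apply to exchanges. We know of no earlier subquadratic bound for all M-convex sets.

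We show that any two points of an M-convex set are joined by a monotone walk with $O(n\log^3 n)$ exchanges, while $n-1$ may be necessary. For bounded effective domains, this gives descent walks to a minimizer with

- $O(n\log^4 n)$ exchanges for a separable convex function on an M-convex set;
- $O(\tau n\log^3 n)$ exchanges for an integer-valued M-convex function.

These results count moves, and we do not claim faster minimization in the evaluation oracle model.

Section 2 collects properties of M-convex sets. Section 3 constructs the walk. Section 4 deals with descent walks.

## 2 Properties of an M-convex Set

For $A\subseteq V$, put $\|z\|_A=\sum_{v\in A}|z(v)|$, and let $d(x,y)=\|x-y\|_V/2$. For points $x,y$ of an M-convex set $B$, let $B[x,y]$ be the set of $z\in B$ such that each $z(v)$ lies between $x(v)$ and $y(v)$. By (B-EXC), the set $B[x,y]$ is M-convex and contains a monotone walk from $x$ to $y$ with $d(x,y)$ exchanges of length one.

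In the rest of this section $B$ is a bounded M-convex set. Let $\overline B$ be its convex hull, and define
$$\rho(S)=\max\{z(S)\mid z\in B\},\qquad \sigma_z(S)=\rho(S)-z(S)\qquad(S\subseteq V).$$

**Lemma 2.1** ([2, 7]) *The following statements hold.*

(a) *The function $\rho$ is submodular, $B=\overline B\cap\mathbf Z^V$, and*
$$\overline B=\{z\in\mathbf R^V\mid\sigma_z(V)=0,\ \sigma_z(S)\ge0\ (\forall S\subseteq V)\}.$$

(b) *If $z\in B$ and $\sigma_z(S)>0$, then $z+\chi_u-\chi_v\in B$ for some $u\in S$ and $v\notin S$.*

(c) *If $z_1,z_2\in B$ and $z_1(S)=z_2(S)=\rho(S)$, then the vector equal to $z_1$ on $S$ and to $z_2$ on $V\setminus S$ belongs to $B$.*

Repeated use of (b) gives, for each $z\in B$ and $S\subseteq V$, a point $z^S\in B$ with
$$z^S(S)=\rho(S),\qquad z^S\ge z\ \text{on }S,\qquad z^S\le z\ \text{on }V\setminus S.\tag{1}$$
In particular, $\|z^S-z\|_S=\|z^S-z\|_{V\setminus S}=\sigma_z(S)$.

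The *exchange capacity* $c(z,u,v)$ is the largest $\lambda$ with $z+\lambda(\chi_u-\chi_v)\in B$. By (a), it equals $\min\{\sigma_z(S)\mid u\in S,\ v\notin S\}$. Hence
$$c(z,u,v)\ge c(z',u,v)-d(z,z')\qquad(z,z'\in B).\tag{2}$$

The next property is standard in the theory of submodular flows. We include a proof.

**Lemma 2.2** *Let $x,y\in B$, $U=\mathrm{supp}^+(y-x)$ and $W=\mathrm{supp}^-(y-x)$. There are numbers $0\le\xi_{uv}\le c(x,u,v)$ such that*
$$y-x=\sum_{u\in U,\,v\in W}\xi_{uv}(\chi_u-\chi_v).$$

*Proof.* By the max-flow min-cut theorem, it suffices to show that
$$(y-x)(U'\cup W')\le\sum_{u\in U',\,v\in W\setminus W'}c(x,u,v)\qquad(U'\subseteq U,\ W'\subseteq W).$$
Choose $S_{uv}$ with $u\in S_{uv}$, $v\notin S_{uv}$ and $\sigma_x(S_{uv})=c(x,u,v)$. Put $S=\bigcup_{u\in U'}\bigcap_{v\in W\setminus W'}S_{uv}$, where an empty intersection is $V$. Since $\sigma_x$ is nonnegative and submodular, $\sigma_x(S)$ is at most the right-hand side. Since $U'\subseteq S$ and $S\cap W\subseteq W'$, the left-hand side is at most $(y-x)(S)\le\sigma_x(S)$. ∎

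**Lemma 2.3** *Let $x\in B$ and $z\in\mathbf Z^V$ satisfy $x+n^2(z-x)\in B$. Then $B$ contains a monotone walk from $x$ to $z$ with at most $|\mathrm{supp}(z-x)|$ exchanges.*

*Proof.* Consider the transportation problem
$$\text{minimize }\sum\frac{\xi_{uv}}{c(x,u,v)}\quad\text{subject to}\quad z-x=\sum\xi_{uv}(\chi_u-\chi_v),\quad\xi\ge0,$$
over the pairs $u\in\mathrm{supp}^+(z-x)$, $v\in\mathrm{supp}^-(z-x)$ of positive capacity. Apply Lemma 2.2 to $x$ and $x+n^2(z-x)$, and divide by $n^2$. This gives a feasible solution of cost at most one.

A basic optimal solution is integral and has at most $|\mathrm{supp}(z-x)|$ positive entries. Perform the corresponding exchanges in any order. Since the cost is at most one, every point visited is a convex combination of $x$ and the points $x+c(x,u,v)(\chi_u-\chi_v)$. It is integral, so it belongs to $B$. ∎

For a fixed $x\in B$, we measure how far one can move within a set of coordinates by
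$$\mu(A)=\max\{d(x,z)\mid z\in B,\ \mathrm{supp}(z-x)\subseteq A\}.$$
Part (b) below is the key property. An inequality that is nearly tight at both ends of a move allows the move to be split with little loss.

**Lemma 2.4** *For $z\in B$, the following statements hold.*

(a) *$\mu(A)\ge d(x,z)-\|z-x\|_{V\setminus A}$ for every $A\subseteq V$.*

(b) *If $\mathrm{supp}(z-x)\subseteq C$, then for every $S\subseteq V$,*
$$\mu(C\cap S)+\mu(C\setminus S)\ge d(x,z)-\sigma_x(S)-\sigma_z(S).$$

*Proof.* (a) While $z(v)\ne x(v)$ for some $v\notin A$, use (B-EXC) to move $z(v)$ and one other coordinate one unit toward $x$. Each step reduces $d(x,z)$ by one and $\|z-x\|_{V\setminus A}$ by at least one.

(b) We can rewrite (a) as
$$2\mu(A)\ge\|p-x\|_A-\|p-x\|_{V\setminus A}\qquad(p\in B).$$
Take $A=C\cap S$. At the vector equal to $z$ on $S$ and to $x$ elsewhere, the right-hand side is $\|z-x\|_S$. The vector equal to $z^S$ on $S$ and to $x^S$ elsewhere is at $\ell_1$-distance $\sigma_z(S)+\sigma_x(S)$ from it, and belongs to $B$ by Lemma 2.1 (c). Therefore
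$$2\mu(C\cap S)\ge\|z-x\|_S-\sigma_x(S)-\sigma_z(S).$$
Using $x^S$ on $S$ and $z^S$ elsewhere, we obtain in the same way
$$2\mu(C\setminus S)\ge\|z-x\|_{V\setminus S}-\sigma_x(S)-\sigma_z(S).$$
Adding the two inequalities proves (b). ∎

## 3 Construction of a Short Walk

Throughout this section $B$ is an M-convex set and $\ell=\lceil\log_2 3n\rceil$. All constants in the $O$-notation are absolute.

We first outline the construction. We choose a set $C$ of coordinates for which $\mu(C)$ is as large as possible relative to a slightly superlinear measure of its size. Such a set cannot be split cheaply. By Lemma 2.4, $\overline B$ then contains a wide truncated cone with apex $x$, along which we can advance by long exchanges. Repeating this brings us geometrically closer to $y$. Finally, a few exchanges reserved in advance finish coordinates exactly, which removes the dependence on $d(x,y)$.

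The extremal choice of $C$ is borrowed from the way expanding subgraphs are found in graphs, as in Komlós and Szemerédi [6].

For distinct $x,y\in B$, define
$$H(x,y)=\Bigl\{v\in V\Bigm||y(v)-x(v)|\ge\frac{d(x,y)}{2n}\Bigr\},\qquad a(x,y)=\frac{d(x,y)}{|H(x,y)|}.$$
The set $H(x,y)$ is nonempty.

**Lemma 3.1** *Let $x,y\in B$ be distinct and $a=a(x,y)$. There is a vector $e\ne0$ with $x+e\in B[x,y]$ for which the following statements hold.*

(a) *$|e(v)|\ge a/12$ for every $v\in\mathrm{supp}(e)$.*

(b) *$x+te+h\in\overline B$ whenever $0\le t\le1/2$ and $h\in\mathbf R^V$ satisfies*
$$h(V)=0,\qquad |h(v)|\le\frac{t\,|e(v)|}{12\ell}\quad(v\in V).$$

*Proof.* We may replace $B$ by $B[x,y]$. Put $m=d(x,y)$, $H=H(x,y)$ and
$$\nu(v)=1+\frac{|y(v)-x(v)|}{a}\qquad(v\in V).$$
Then $\nu(V)=n+2|H|\le3n$ and $\nu(H)\le3|H|$.

Define $\psi(0)=0$ and $\psi(s)=s(\ell+\log_2s)$ for $s>0$. We have $\ell s\le\psi(s)\le2\ell s$ for $1\le s\le3n$, and
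$$\psi(s+s')-\psi(s)-\psi(s')\ge\min\{s,s'\}\qquad(s,s'\ge0).\tag{3}$$

Choose a nonempty $C\subseteq V$ maximizing $\mu(C)/\psi(\nu(C))$, and let $\gamma$ be the maximum. Lemma 2.4 (a), applied to $y$, gives $\mu(H)\ge m/2$. Hence
$$\gamma\ge\frac{m/2}{6\ell|H|}=\frac a{12\ell}.\tag{4}$$
Let $z\in B$ attain $\mu(C)$, and put $e=z-x$.

(a) For $v\in C$, Lemma 2.4 (a), the choice of $C$, (3) and (4) give
$$|e(v)|\ge\mu(C)-\mu(C\setminus\{v\})\ge\gamma\,\psi(\nu(v))\ge\gamma\ell\ge a/12.$$

(b) Fix $S\subseteq V$ and put $\kappa=\min\{\nu(C\cap S),\nu(C\setminus S)\}$. Lemma 2.4 (b), the choice of $C$ and (3) give
$$\sigma_x(S)+\sigma_z(S)\ge\mu(C)-\mu(C\cap S)-\mu(C\setminus S)\ge\gamma\kappa.$$
By (4), we have $\gamma\nu(v)\ge|y(v)-x(v)|/(12\ell)\ge|e(v)|/(12\ell)$. Thus $|h(v)|\le t\gamma\nu(v)$. Since $h$ vanishes outside $C$,
$$h(S)=h(C\cap S)=-h(C\setminus S)\le t\gamma\kappa.$$
As $1-t\ge t$, it follows that
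$$\sigma_{x+te+h}(S)=(1-t)\sigma_x(S)+t\sigma_z(S)-h(S)\ge0.$$
Lemma 2.1 (a) completes the proof. ∎

The next lemma turns this cone into a walk whose exchanges have average length $\Omega(a/\ell^2)$.

**Lemma 3.2** *Let $x,y\in B$ be distinct and $a=a(x,y)$. There are $x'\in B[x,y]\setminus\{x\}$ and a monotone walk in $B$ from $x$ to $x'$ with $O(\ell^2d(x,x')/a)$ exchanges.*

*Proof.* We may assume $B=B[x,y]$. If $a<576\ell$, one exchange of length one toward $y$ suffices. Assume $a\ge576\ell$. Take $e$ from Lemma 3.1, and put $C=\mathrm{supp}(e)$ and $D=\|e\|_V/2$. Lemma 3.1 (a) gives
$$|C|\le24D/a.\tag{5}$$

Define
$$\eta=\frac1{24\ell},\qquad t_*=\max\Bigl\{\frac{288\ell}{a},\frac1{4n^2}\Bigr\},\qquad t_r=\frac{(1-\eta)^r}{2}\quad(r=0,1,\dots).$$
We have $t_*\le t_0$. Let $R$ be the largest index with $t_R\ge t_*$. Then $R=O(\ell^2)$, $t_R\le2t_*$, and
$$\eta\,t_r|e(v)|\ge1\qquad(v\in C,\ 0\le r\le R).\tag{6}$$

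Obtain $p_r\in\mathbf Z^V$ by rounding each coordinate of $x+t_re$ up or down so that $p_r(V)=x(V)$. By (6) and Lemma 3.1 (b), $p_r\in B$. We walk through $x,p_R,p_{R-1},\dots,p_0$ and take $x'=p_0$. By (6), each coordinate in $C$ changes by at least one between consecutive unrounded points. Hence every coordinate is monotone along the rounded sequence.

CLAIM A: For $r<R$, there is a monotone walk in $B$ from $p_{r+1}$ to $p_r$ with at most $|C|$ exchanges.

[Proof of Claim A] Repeatedly choose one coordinate that must increase and one that must decrease, and exchange until one of them reaches its value in $p_r$. This takes at most $|C|$ exchanges. Every point $p$ visited agrees with $x$ outside $C$, and by (6) it satisfies
$$|p(v)-x(v)-t_re(v)|\le\eta t_r|e(v)|+1\le\frac{t_r|e(v)|}{12\ell}\qquad(v\in C).$$
Thus $p\in B$ by Lemma 3.1 (b).

CLAIM B: There is a monotone walk in $B$ from $x$ to $p_R$ with $O(\ell D/a)$ exchanges.

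[Proof of Claim B] If $t_*=288\ell/a$, then $d(x,p_R)\le t_RD+|C|=O(\ell D/a)$, and exchanges of length one suffice. Otherwise $n^2t_R\le1/2$. Write $p_R=x+t_Re+h$. By (6), Lemma 3.1 (b) applies to $n^2t_R$ and $n^2h$, and gives $x+n^2(p_R-x)\in B$. The claim follows from Lemma 2.3 and (5).

By the two claims and (5), the whole walk has $O(\ell^2D/a)$ exchanges. Finally, (6) with $r=0$ gives $d(x,p_0)\ge(1-\eta)D/2\ge D/4$. ∎

For $s>0$, let $N_{x,y}(s)$ be the number of $v\in V$ with $|y(v)-x(v)|\ge s$.

**Lemma 3.3** *Let $x,y\in B$ and $\delta>0$ satisfy $d(x,y)\le n^7\delta$. There is a monotone walk in $B$ from $x$ to some $x'\in B[x,y]$ with $d(x',y)<\delta$ that has $O(\ell^3N_{x,y}(\delta/(2n)))$ exchanges.*

*Proof.* Put $N=N_{x,y}(\delta/(2n))$. Apply Lemma 3.2 to the current point $z$ and to $y$ as long as $d(z,y)\ge\delta$. No coordinate moves away from $y$, so $|H(z,y)|\le N$ and $a(z,y)\ge d(z,y)/N$ at every application.

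The applications that start with $2^{i-1}<d(z,y)\le2^i$ cover a total distance of at most $2^i$. Together they therefore use $O(\ell^2N)$ exchanges. Only $O(\ell)$ values of $i$ occur. ∎

We can now prove the main result.

**Theorem 3.4** *Any two points of an M-convex set $B\subseteq\mathbf Z^V$ are joined by a monotone walk in $B$ with $O(n\log^3n)$ exchanges.*

*Proof.* Let $x,y\in B$ and $q=|\mathrm{supp}(y-x)|$. We prove by induction on $q$ that $Kq\ell^3$ exchanges suffice, for an absolute constant $K$. We may assume $q>0$ and $B=B[x,y]$.

Write $N=N_{x,y}$ and $s_i=d(x,y)/n^{7i+1}$ for $i\ge0$. Then $N(s_0)\ge1$. Let $j$ be the smallest index with $N(s_{j+1})\le2N(s_j)$, and put $s=s_j$. Since $N(s_i)$ more than doubles at each earlier index,
$$\sum_{i=0}^{j}N(s_{i+1})\le4N(s).\tag{7}$$

We begin by reserving the last exchanges of the walk. Call a coordinate $v$ *large* if $|y(v)-x(v)|\ge s$. For an edge $g=(u,v)$ with $u\in\mathrm{supp}^+(y-x)$ and $v\in\mathrm{supp}^-(y-x)$, put $b_g=\chi_u-\chi_v$. By Lemma 2.2 with $x$ and $y$ interchanged, every large coordinate is an end of an edge $g$ with $y-(s/n)b_g\in\overline B$.

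Let $E$ be a minimal set of such edges covering all large coordinates. Then
$$N(s)/2\le|E|\le N(s)\le n.\tag{8}$$
Every edge of $E$ has an end of degree one, so $E$ is a union of vertex-disjoint stars. Put $\lambda=\lfloor s/n^2\rfloor$. By convexity,
$$y-\sum_{g\in E}\lambda_gb_g\in B\qquad\text{for all integers }0\le\lambda_g\le\lambda.\tag{9}$$
Let $y_1=y-\lambda\sum_{g\in E}b_g$.

CLAIM A: A monotone walk with $O(\ell^3|E|)$ exchanges leads from $x$ to a point $x_1\in B[x,y_1]$ such that $r=d(x_1,y_1)$ satisfies $2nr\le\lambda$.

[Proof of Claim A] Apply Lemma 3.3 with target $y_1$ and $\delta=s_i/(4n^3)$, for $i=0,1,\dots,j$ in turn. Its hypothesis holds for $i=0$ because $4n^4\le n^7$, and afterward by the result of the previous application. Since $8n^4\le n^7$, we have $\delta/(2n)\ge s_{i+1}$. By (7) and (8), the total number of exchanges is $O(\ell^3|E|)$.

At the end, $r<s/(4n^3)$. If $s<n^2$, then $r=0$. Otherwise $\lambda\ge s/(2n^2)>2nr$.

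Now designate one edge in each star, and let $E_0$ be the set of designated edges. Put
$$y_2=y_1+r\sum_{g\in E_0}b_g.$$
By (9), $y_2\in B$, and a monotone walk with at most $|E|$ exchanges leads from $y_2$ to $y$. Moreover, $y_1\in B[x_1,y_2]$ and $d(x_1,y_2)=r+r|E_0|\le nr$.

CLAIM B: A monotone walk with at most $|E|$ exchanges leads from $x_1$ to a point $x_2\in B[x_1,y_2]$ with $|\mathrm{supp}(y_2-x_2)|\le q-|E|$.

[Proof of Claim B] Process the stars one by one, taking the designated edge last in each star. For the edge $(u,v)$ and the current point $z$, perform the exchange in direction $\chi_u-\chi_v$ of length
$$\min\{y_2(u)-z(u),\ z(v)-y_2(v)\},$$
omitting it if this number is zero. The length is at most $nr$. Both $z$ and $y_1$ lie in $B[x_1,y_2]$, so (2) and (9) give
$$c(z,u,v)\ge c(y_1,u,v)-nr\ge\lambda-nr\ge nr.$$
Thus the new point again lies in $B[x_1,y_2]$.

Consider one star. At $x_1$, its center differs from its value in $y_2$ by at least $r$. The leaves of its undesignated edges all move in the same direction and have the same values in $y_1$ and $y_2$. Together they therefore differ from $y_2$ by at most $r$. Hence each undesignated edge leaves its leaf in agreement with $y_2$. The designated edge then does the same for the center or for the remaining leaf. This accounts for $|E|$ distinct coordinates of $\mathrm{supp}(y-x)$.

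By induction, a monotone walk with at most $K(q-|E|)\ell^3$ exchanges leads from $x_2$ to $y_2$. The concatenation through $x,x_1,x_2,y_2,y$ is monotone, and its other three parts have $O(\ell^3|E|)$ exchanges in total. For sufficiently large $K$, this completes the induction. ∎

**Remark 3.5** If $y-x=(1,\dots,1,1-n)$, then no nonempty proper subset of its coordinates sums to zero. The pairs used by any walk from $x$ to $y$ must therefore form a connected graph on $V$, and at least $n-1$ exchanges are needed. Taking $\|z-y\|_V$ as the objective function gives the same lower bound for descent walks.

**Remark 3.6** Given $x$, $y$ and a membership oracle for $B$, the walk can be found in time polynomial in $n$ and $\log(2+\|x-y\|_\infty)$. On $B[x,y]$, both $\rho$ and $\mu$ are computed by linear optimization over M-convex sets. The only step that needs attention is the choice of $C$ in Lemma 3.1.

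Start with $C=H$, and let $\gamma$ be the ratio of the current $C$. Suppose that statement (a) fails at $v$, or that one of the polynomially many vectors used in Lemma 3.2 violates the inequality for a set $S$. Such a set is found by submodular function minimization [5]. The proof of Lemma 3.1 then shows that one of the proper subsets $C\setminus\{v\}$, $C\cap S$, $C\setminus S$ has a larger ratio. Replace $C$ by that subset and restart. Inequality (4) is preserved, and there are at most $n$ restarts. To keep the arithmetic rational, replace $\log_2$ in $\psi$ by its linear interpolation between powers of two.

**Remark 3.7** Theorem 3.4 also holds for real base polytopes, with exchanges of real length. The rational case follows by clearing denominators. In general, the triples $(\rho,x,y)$ form a rational polyhedral cone, so we may approximate by rational triples. We then pass to a subsequence on which the walks use the same sequence of pairs and the lengths converge. Thus any two core allocations of a convex game are joined by $O(n\log^3n)$ bilateral payments that never leave the core.

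## 4 Extension to Descent Walks

We first show that the exchanges can be made to respect an ordering of the coordinates.

**Lemma 4.1** *Let $V$ be linearly ordered, and let $x,y$ belong to an M-convex set $B$. Suppose that $y$ maximizes $z(S)$ over $z\in B[x,y]$ for every initial segment $S$. Then $B$ contains a monotone walk from $x$ to $y$ with $O(n\log^4n)$ exchanges, in each of which the increased coordinate precedes the decreased one.*

*Proof.* Assume $x\ne y$ and $B=B[x,y]$. Let $S$ be an initial segment that splits $\mathrm{supp}(y-x)$ as evenly as possible, and take $x^S$ as in (1). Any monotone walk from $x$ to $x^S$ increases only coordinates in $S$ and decreases only coordinates outside $S$. By Theorem 3.4, applied on $\mathrm{supp}(y-x)$, there is one with $O(|\mathrm{supp}(y-x)|\log^3n)$ exchanges.

Let $y'$ equal $y$ on $S$ and $x^S$ elsewhere. By Lemma 2.1 (c), $y'\in B$. The pair $(y',y)$ inherits the hypothesis. So does $(x^S,y')$: for an initial segment $T\subseteq S$ we have $y'(T)=y(T)=\rho(T)$, and for $T\supseteq S$ the sum $z(T)$ is constant on $B[x^S,y']$.

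Recurse on these two pairs. The recursion has depth $O(\log n)$, and the supports at each depth are disjoint. ∎

**Theorem 4.2** *Let $B$ be a bounded M-convex set, and let $\varphi_v:\mathbf Z\to\mathbf R$ be convex for each $v\in V$. Define $f(z)=\sum_v\varphi_v(z(v))$ on $B$ and $f=+\infty$ elsewhere. From every $x\in B$, there is a monotone descent walk to a minimizer of $f$ with $O(n\log^4n)$ exchanges.*

*Proof.* Let $y$ be a minimizer with $d(x,y)$ as small as possible. It is the unique minimizer in $B[x,y]$. Put $U=\mathrm{supp}^+(y-x)$, $W=\mathrm{supp}^-(y-x)$ and
$$\pi(u)=\varphi_u(y(u))-\varphi_u(y(u)-1)\quad(u\in U),$$
$$\pi(v)=\varphi_v(y(v)+1)-\varphi_v(y(v))\quad(v\in W).$$
Order $U\cup W$ by increasing $\pi$, with elements of $W$ first in case of ties. Place the remaining coordinates arbitrarily.

Suppose that $y$ does not maximize $z(S)$ over $B[x,y]$ for some initial segment $S$. Lemma 2.1 (b) gives $y+\chi_v-\chi_u\in B[x,y]$ with $v\in S$ and $u\notin S$. Necessarily $v\in W$ and $u\in U$. This exchange changes $f$ by $\pi(v)-\pi(u)\le0$, which contradicts the uniqueness of $y$.

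Hence Lemma 4.1 applies. Each exchange of its walk increases some $u\in U$ and decreases a later $v\in W$, so $\pi(u)<\pi(v)$ by the rule for ties. By convexity, each unit of the exchange changes $f$ by at most $\pi(u)-\pi(v)<0$. ∎

For an M-convex function $f$ and $x\in\mathrm{dom}f$, define the steepest slope by
$$\tau(x)=\max_{u,v\in V}\{f(x)-f(x+\chi_u-\chi_v)\}\ge0.$$
We use three facts from [7]. A point $x$ minimizes $f$ if and only if $\tau(x)=0$. A nonempty set $\arg\min f$ is M-convex. Adding a finite-valued separable convex function preserves M-convexity.

As in [9], we proceed in phases of constant slope. Theorem 3.4 shortens each phase.

**Theorem 4.3** *Let $f:\mathbf Z^V\to\mathbf Z\cup\{+\infty\}$ be M-convex with bounded effective domain. From every $x\in\mathrm{dom}f$, there is a descent walk to a minimizer with $O(\tau(x)\,n\log^3n)$ exchanges.*

*Proof.* Let $\tau=\tau(x)>0$. The function $g(z)=f(z)+\tau d(x,z)$ is M-convex, and $x$ minimizes it by the local criterion. Choose $y\in\arg\min g$ with $d(x,y)$ as large as possible. Theorem 3.4 gives a monotone walk from $x$ to $y$ in $\arg\min g$. Along it $g$ is constant and $d(x,\cdot)$ strictly increases, so it is a descent walk for $f$.

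Suppose that a point $y'=y+\chi_u-\chi_v$ satisfies $f(y')\le f(y)-\tau$. Then $g(y')\le g(y)$. Equality must hold, which forces $d(x,y')=d(x,y)+1$ and contradicts the choice of $y$. Thus $\tau(y)\le\tau-1$, and the theorem follows by induction on $\tau$. ∎

For arbitrary real values we can prove only a quadratic bound, though it is still independent of $L$. It holds under the following condition of Murota and Shioura [8], which every M-convex function satisfies.

**(SSQM$^{\ne}$)** $\forall x,y\in\mathrm{dom}f$ with $f(x)\ne f(y)$, $\forall u\in\mathrm{supp}^+(x-y)$, $\exists v\in\mathrm{supp}^-(x-y)$: if one of
$$f(x-\chi_u+\chi_v)-f(x),\qquad f(y+\chi_u-\chi_v)-f(y)$$
is positive, then the other is negative.

The argument is essentially that of Claims A and B in the proof of [11, Theorem 4.4].

**Proposition 4.4** *Suppose that $f$ satisfies* (SSQM$^{\ne}$) *and has a minimizer. From every $x\in\mathrm{dom}f$, there is a monotone descent walk to a minimizer with at most $\lfloor n^2/4\rfloor$ exchanges.*

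*Proof.* Let $y$ be a minimizer nearest to $x$. It is the unique minimizer in the box spanned by $x$ and $y$. If $x\ne y$, then (SSQM$^{\ne}$) implies that there is $u\in\mathrm{supp}^+(x-y)$. Let $T$ consist of the points $z\in\mathrm{dom}f$ in this box that satisfy $z(V)=x(V)$ and agree with $x$ on $\mathrm{supp}^+(x-y)\setminus\{u\}$.

Every minimizer $z$ of $f$ on $T$ has $z(u)=y(u)$. Otherwise, (SSQM$^{\ne}$) for $z,y,u$ and the uniqueness of $y$ would give a better point of $T$. Fix such a $z$. Every other point of $T$ between $x$ and $z$ has a larger $u$-coordinate, and hence a larger value.

Let $x'$ be such a point, and let $w\in\mathrm{supp}^+(z-x')$. Since $\mathrm{supp}^-(z-x')=\{u\}$, condition (SSQM$^{\ne}$) for $z,x',w$ gives $f(x'+\chi_w-\chi_u)<f(x')$. We can therefore descend from $x$ to $z$ with one exchange for each $w\in\mathrm{supp}^+(z-x)$.

Repeating this from $z$, we reach $y$ after at most $|\mathrm{supp}^+(x-y)|\,|\mathrm{supp}^-(x-y)|\le\lfloor n^2/4\rfloor$ exchanges. ∎

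Two questions remain open: whether the logarithms in Theorem 3.4 can be removed, and whether every real-valued M-convex function with a minimizer admits descent walks of nearly linear length.
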